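# Block-sparse compressed sensing: the exact measurement threshold of the non-convex model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In experiments, the mixed $\ell_2/\ell_p$-norm optimization with $0<p<1$ needs fewer measurements than its convex counterpart. In this article, we determine how many noise-free Gaussian measurements its global minimizer needs to recover a fixed signal. The signal has $n$ blocks of length $d$, of which $K$ are nonzero and have asymptotically equal norms. When $K$, $d$ and $n/K$ tend to infinity and $2\log(n/K)/d\to L<\infty$, there is a sharp threshold at $\alpha^*(p,L)Kd$ measurements, and we give a variational formula for $\alpha^*$. It lies strictly below the convex threshold. The formula reduces to four variables for small $L$, and to one variable for $L=0$. In the latter case, the convex method needs $2Kd$ measurements, while $p=1/2$ needs about $1.0008Kd$.

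**Keywords:** block-sparse compressed sensing; non-convex model; phase transition; Gaussian matrix

## 1. Introduction

Block-sparse compressed sensing recovers a signal $x=(x[1],\dots,x[n])$, with $K$ nonzero blocks of length $d$, from $y=\Phi x\in\mathbb R^M$. Yin, Li and Fang [1] studied the model

$$\min_z\ \|z\|_{(2,p)}=\sum_{i=1}^n\|z[i]\|_2^p\quad\text{s.t.}\quad \Phi z=y,\qquad 0<p<1,\tag{1}$$

and proved recovery under a block restricted isometry property (B-RIP). Their experiments go beyond this theory. They recover nine blocks of length five from 80 measurements, although a guarantee for all such signals requires $M\ge2Kd=90$. Moreover, in all their experiments $d$ exceeds $\log(n/K)$, the entropy of locating one block. This suggests a question. What is the true threshold of (1) when the blocks are at least of logarithmic length, and how does it depend on that length?

For the convex case $p=1$, the answer is known [2–5]. The threshold for a fixed signal is asymptotically

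$$\min_{\zeta\ge0}\{K(d+\zeta^2)+(n-K)\,\mathbb E(\|Z\|_2-\zeta)_+^2\},\qquad Z\sim\mathcal N(0,I_d).$$

In the regime of the abstract, Cramér's theorem evaluates this as $(1+\chi+o(1))Kd$, where $\chi\ge1$ solves $\chi-1-\log\chi=L$.

For $p<1$, the available block results are recovery conditions on the matrix [1,6]. For $d=1$, the order of the number of measurements for uniform recovery is known [7,8]. Wang, Xu and Tang [9] found sharp thresholds as $M/n\to1$, and Stojnic [10] gave one-sided bounds at other ratios. Zheng et al. [11] studied global minimizers by the non-rigorous replica method. A different decoder, message passing with James–Stein shrinkage, approaches $Kd$ measurements for long blocks [12]. To our knowledge, no exact threshold of (1) with blocks has been published.

This article gives the threshold for a fixed signal with asymptotically equal block norms, for every $p\in(0,1)$ and every finite $L$. The difficulty is that a competing solution can exploit both the choice of its blocks and the directions inside them. For $L>0$, these two effects have the same order.

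The proof uses several known ideas. These are the weighted least-squares form of the objective [13], a moving spectral barrier [14], the partial-sum constraints of generalized random energy models [15,16], and the combination of a second moment with concentration [17]. The main new steps are Lemmas 3 and 4, which determine how far a choice of blocks can move the barrier.

Section 2 fixes the setting and collects facts on Gaussian matrices. Section 3 states and proves the threshold formula. Section 4 evaluates it, and Section 5 concludes.

## 2. Block-sparse compressed sensing and Gaussian matrices

Fix $p\in(0,1)$, and put

$$\kappa=\frac p{2-p},\qquad I(\xi)=\xi-1-\log\xi .$$

We assume throughout that:

* **(A1)** $K,d,n/K\to\infty$, $\ 2\log(n/K)/d\to L\in[0,\infty)$ and $M/(Kd)\to\alpha\in(0,\infty)$.
* **(A2)** $\Phi=(\Phi_1,\dots,\Phi_n)$ is *Gaussian*, meaning that its entries are independent $\mathcal N(0,1/M)$.
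* **(A3)** $x$ is deterministic with block support $S$, $|S|=K$, and $\max_{i\in S}|\,\|x[i]\|_2-1|\to0$.

After scaling, the signals with Gaussian entries used in [1] satisfy (A3) in probability if $\log K=o(d)$.

We write $\|\cdot\|$ for Euclidean and operator norms, and identify scalars with multiples of the identity. "With high probability" (w.h.p.) means with probability tending to one. Constants $c,C>0$ may change from line to line.

Put $m=M/d$, so that $m=o(M)$. For fixed $\rho>0$, the number of sets of $\rho m+O(1)$ blocks is

$$\exp\big(\tfrac M2(\rho L+o(1))\big).\tag{2}$$

Two standard facts will be used [18]. A function of a Gaussian matrix that is $C$-Lipschitz in the Frobenius norm deviates from its mean by $\varepsilon$ with probability at most $2e^{-M\varepsilon^2/(2C^2)}$. The singular values of an $M\times N$ Gaussian matrix lie between $|1-\sqrt{N/M}|-\varepsilon$ and $1+\sqrt{N/M}+\varepsilon$, except with probability $2e^{-M\varepsilon^2/2}$.

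**Lemma 1** *The following hold w.h.p.*

*(a) For fixed $\rho$, all submatrices with at most $\rho m$ blocks have norm at most $C(\rho)$. Moreover, $\|\Phi z\|\le C(\|z\|+m^{-1/2}\|z\|_{(2,1)})$ for all $z$.*

*(b) Fix a set of $\lceil2m\rceil$ blocks outside $S$. Every $r\in\mathbb R^M$ equals $\Phi z$ for some $z$ supported there, with $\|z\|\le3\|r\|$ and $\|z\|_{(2,p)}\le Cm^{1-p/2}\|r\|^p$.*

*(c) If $\alpha>1$, every $v\in\ker\Phi$ satisfies $\|v\|\le C\sqrt K\,(\|v_{S^c}\|_{(2,p)}/K)^{1/p}$.*

**Proof** The first claim of (a) is a union bound using (2). For the second, sort the blocks of $z$ by norm and split them into batches of size $\lceil m\rceil$. Part (b) follows from the singular value bound and Hölder's inequality.

For (c), a union bound gives $c>0$ such that $\Phi_{S\cup T}$ has least singular value at least $c$ whenever $|T|=\lceil cm\rceil$. Let $T$ index the largest blocks of $v_{S^c}$, and let $v'=v-v_{S\cup T}$. Every block of $v'$ has norm at most $\beta=(\|v_{S^c}\|_{(2,p)}/(cm))^{1/p}$. Hence $\|v'\|^2\le cm\beta^2$ and $\|v'\|_{(2,1)}\le cm\beta$. Now use $c\|v_{S\cup T}\|\le\|\Phi v'\|$ and (a). ∎

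For a finitely supported measure $\tau$ on $(0,\infty)$ and $\lambda\ge0$, define

$$\Psi_\tau(\lambda,g)=\lambda g-1-\log g+\int\log(1+\gamma g)\,d\tau(\gamma),\qquad \Psi_\tau(\lambda)=\inf_{g>0}\Psi_\tau(\lambda,g).$$

Since $g\,\partial_g\Psi_\tau$ is increasing, a critical point is the minimizer. For $\lambda>0$ it exists, is denoted by $g_\tau(\lambda)$, and solves

$$\lambda=\frac1g-\int\frac{\gamma}{1+\gamma g}\,d\tau(\gamma).\tag{3}$$

The function $g_\tau=\Psi_\tau'$ is continuous and strictly decreasing, and $\lambda g_\tau(\lambda)\le1$.

Call a sequence of $M\times M$ matrices $H\succeq0$ *$\tau$-regular* if $\|H\|$ is bounded and $M^{-1}\operatorname{tr}(H+\lambda)^{-1}\to g_\tau(\lambda)$ for all $\lambda>0$. Integration then gives $M^{-1}\log\det(H+\lambda)\to\Psi_\tau(\lambda)$.

**Lemma 2** *Let $H$ be deterministic and $\tau$-regular, $\lambda>0$ and $B=H+\lambda$. Let $G$ be Gaussian. Let $\Gamma$ be diagonal, with $(\rho_j+o(1))M$ entries equal to $\gamma_j$, for finitely many fixed $\rho_j,\gamma_j>0$. Put*

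$$\tau'=\tau+\sum_j\rho_j\delta_{\gamma_j},\qquad g'=g_{\tau'}(\lambda),\qquad b=\sum_j\frac{\rho_j\gamma_j}{1+\gamma_jg'},$$

*so that $g'=g_\tau(\lambda+b)$.*

*(a) The quantities*

$$\tfrac1M\operatorname{tr}(B+G\Gamma G^T)^{-1},\qquad\tfrac1M\log\det(B+G\Gamma G^T),\qquad\tfrac1M\operatorname{tr}(\Gamma^{-1}+G^TB^{-1}G)^{-1}$$

*tend to $g'$, $\Psi_{\tau'}(\lambda)$ and $b$. Deviations of a fixed size have probability at most $e^{-cM^2}$ for large $M$.*

*(b) For deterministic vectors $r,\zeta$ of bounded norm,*

$$\min_u\{u^T\Gamma^{-1}u+2\zeta^Tu+(r-Gu)^TB^{-1}(r-Gu)\}=r^T(B+b)^{-1}r-\zeta^T(\Gamma^{-1}+g')^{-1}\zeta+o(1).$$

*Deviations of a fixed size have probability at most $e^{-cM}$ for large $M$.*

**Proof** By [19, Theorem 1], for deterministic $\Theta$ of bounded trace norm,

$$\operatorname{tr}\Theta[(B+G\Gamma G^T)^{-1}-(B+b_M)^{-1}]\to0$$

almost surely. Here $b_M,g_M>0$ solve $b_M=M^{-1}\operatorname{tr}(\Gamma^{-1}+g_M)^{-1}$ and $g_M=M^{-1}\operatorname{tr}(B+b_M)^{-1}$. By (3), $(b_M,g_M)\to(b,g')$. Applying the same result to $G^T$, in an eigenbasis of $B$, replaces $(\Gamma^{-1}+G^TB^{-1}G)^{-1}$ by $(\Gamma^{-1}+g')^{-1}$. This gives the limits in (a), the second by integration in $\lambda$.

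The minimum in (b) equals

$$r^T(B+G\Gamma G^T)^{-1}r-\zeta^T(\Gamma^{-1}+G^TB^{-1}G)^{-1}\zeta$$

plus a term that is odd in $G$. This identifies its mean.

The gradients in $G$ of the quantities in (a) have operator norm $O(1/M)$, and hence Frobenius norm $O(M^{-1/2})$. The gradient in (b) is $2B^{-1}(Gu-r)u^T$ at the minimizer, and it is bounded by comparison with $u=0$. Concentration finishes the proof. ∎

A statement proved for every regular sequence holds uniformly over families with common bounds and convergence rates. To see this, pick a worst member for each $M$. We use this when conditioning on a random $H$.

## 3. Threshold of the non-convex model

### 3.1. Motivation

Put $\bar y=y/\sqrt K$ and $V(B)=\bar y^TB^{-1}\bar y$. Give weights $\gamma_i>0$ to some blocks, and let $\Sigma=\sum_i\gamma_i\Phi_i\Phi_i^T$. For vectors supported on these blocks,

$$V(\Sigma+\lambda)=\min_u\Big\{\sum_i\frac{\|u[i]\|^2}{\gamma_i}+\frac{\|\bar y-\Phi u\|^2}{\lambda}\Big\},\tag{4}$$

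$$\|z\|_{(2,p)}\le\Big(\sum_i\frac{\|z[i]\|^2}{\gamma_i}\Big)^{p/2}\Big(\sum_i\gamma_i^\kappa\Big)^{1-p/2}.\tag{5}$$

Equality holds in (5) for $\gamma_i=\|z[i]\|^{2-p}$. Thus a competitor to $x$ amounts to a choice of weights for which both $\sum\gamma_i^\kappa$ and $V(\Sigma)$ are small.

We start with the true blocks and a positive barrier $\lambda$. We then add false blocks in order of decreasing weight, lowering $\lambda$ so that $V$ stays constant. The barrier must reach zero. Unusually good blocks lower it faster, but their improbability must be paid for by the number of choices (2).

### 3.2. The threshold formula

A *profile* consists of a finitely supported probability measure $\mu$ on $(0,1)$, with mean $\bar s$, and $k\ge0$ triples $(t_j,a_j,\gamma_j)$ of positive numbers with $\gamma_1\ge\dots\ge\gamma_k$. The true blocks receive weights $s/(1-s)$ with $s\sim\mu$. Level $j$ has $t_jK$ false blocks of weight $\gamma_j$, each lowering the barrier by $a_j/m$.

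The *rate* and the *cost* of the profile are

$$A=\bar s+\sum_jt_ja_j,\qquad E=(1-\bar s)^\kappa\Big[\int\Big(\frac s{1-s}\Big)^\kappa d\mu+\sum_jt_j\gamma_j^\kappa\Big].$$

The profile is *admissible* if, for all $g>0$ and $l\le k$,

$$\int I(1-s+sg)\,d\mu+\sum_{j\le l}t_j\big[I(a_jg+a_j/\gamma_j)-L\big]\le A\,I(g).\tag{6}$$

Define

$$\alpha^*(p,L)=\sup\{A:\ \text{the profile is admissible and }E<1\}.\tag{7}$$

Convexity gives

$$I(1-s+sg)\le sI(g).\tag{8}$$

In particular, point masses with $k=0$ show that $\alpha^*\ge1$.

**Theorem 1** *Assume (A1)–(A3). If $\alpha>\alpha^*(p,L)$, then w.h.p. $x$ is the unique solution of (1). If $\alpha<\alpha^*(p,L)$, then w.h.p. $x$ is not a solution of (1).*

The proof occupies the rest of this section.

### 3.3. Moving the barrier

Use the notation of Lemma 2. For numbers $a_j>0$, put $\Lambda=\sum_j\rho_ja_j$. The *step* from $(\tau,\lambda+\Lambda)$ to $(\tau',\lambda)$ has *exponent*

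$$D=\sum_j\rho_jI(a_j/\gamma_j)+\Psi_\tau(\lambda+\Lambda)-\Psi_{\tau'}(\lambda).\tag{9}$$

Exponents of consecutive steps add. The identity $I(a/\gamma)+ag-\log(1+\gamma g)=I(ag+a/\gamma)$ gives

$$D=\sup_{g>0}\Big\{\sum_j\rho_jI(a_jg+a_j/\gamma_j)-J(g)\Big\},\qquad J(g)=\Psi_\tau(\lambda+\Lambda,g)-\Psi_\tau(\lambda+\Lambda).\tag{10}$$

Suppose that $h=1/a_j-1/\gamma_j$ does not depend on $j$, and put $\bar g=g_\tau(\lambda+\Lambda)$. Since $\partial_g\Psi_{\tau'}(\lambda,\bar g)=\sum_j\rho_j(\gamma_j/(1+\gamma_j\bar g)-a_j)$ and $g'=g_\tau(\lambda+b)$,

$$\bar g-h,\quad g'-\bar g\quad\text{and}\quad\Lambda-b\quad\text{have the same sign.}\tag{11}$$

If $h=\bar g$, then $D=0$, and this remains true for $\lambda=0$. For a single level, $\partial D/\partial\Lambda=\bar g-h$, so $D$ increases with $\Lambda$ on $[b,\infty)$.

In the next two lemmas, $\lambda>0$ and $\bar y$ is deterministic with $1/2\le\|\bar y\|\le2$. Let $\varphi_B$ be the density of $\mathcal N(0,B/M)$, and let $\pi=\mathcal N(0,\Gamma/M)$. We use the convolution identities

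$$\int\varphi_B(r-Gz)\,d\pi(z)=\varphi_{B+G\Gamma G^T}(r),\qquad\mathbb E_G\,\varphi_B(r-Gz)=\varphi_{B+\|z\|^2}(r).\tag{12}$$

**Lemma 3** *For a single level $(\rho,a,\gamma)$ with $\Lambda>b$, and any fixed $C$,*

$$\mathbb P\{\|G\|\le C,\ V(B+\gamma GG^T)\le V(B+\Lambda)\}\le\exp\big(-\tfrac M2(D-o(1))\big).$$

**Proof** Put $P=\gamma^{-1}+G^TB^{-1}G$ and $u=P^{-1}G^TB^{-1}\bar y$. On the stated event,

$$u^TPu=V(B)-V(B+\gamma GG^T)\ge V(B)-V(B+\Lambda)\ge c.$$

Hence $\|u\|$ is bounded above and away from zero.

Fix a small $\eta>0$, and let $Z=\{z:|\,\|z\|^2-\Lambda|\le\eta\}$. Discarding probability $e^{-cM^2}$, assume that the quantities of Lemma 2(a) are within $\eta/4$ of their limits. The probability measure

$$d\pi_\theta(z)=\frac{\varphi_B(\theta\bar y-Gz)}{\varphi_{B+\gamma GG^T}(\theta\bar y)}\,d\pi(z)$$

is $\mathcal N(\theta u,P^{-1}/M)$. Under it, $\|z\|^2$ has mean $\theta^2\|u\|^2+M^{-1}\operatorname{tr}P^{-1}$ and, for bounded $\theta$, variance $O(1/M)$. Since $b<\Lambda$, some $\theta$ in a fixed finite grid satisfies $\pi_\theta(Z)\ge1/2$. The range of this grid does not depend on $\eta$.

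For each such $\theta$, (12) gives

$$\mathbb E\big[\pi_\theta(Z)\varphi_{B+\gamma GG^T}(\theta\bar y)\big]=\int_Z\varphi_{B+\|z\|^2}(\theta\bar y)\,d\pi\le e^{C\eta M}\pi(Z)\,\varphi_{B+\Lambda}(\theta\bar y).$$

On our event,

$$\frac{\varphi_{B+\gamma GG^T}(\theta\bar y)}{\varphi_{B+\Lambda}(\theta\bar y)}\ge\exp\big(\tfrac M2(\Psi_\tau(\lambda+\Lambda)-\Psi_{\tau'}(\lambda)-\eta)\big).$$

The chi-square tail bound gives $\pi(Z)\le\exp(-\frac M2(\rho I(a/\gamma)-C\eta))$. Apply Markov's inequality, sum over the grid, and let $\eta\to0$. ∎

**Lemma 4** *Suppose that $h=1/a_j-1/\gamma_j$ does not depend on $j$, and that*

$$\sum_j\rho_j\big[I(a_jg+a_j/\gamma_j)-L\big]_+\le J(g)\quad\text{for all }g>0.\tag{13}$$

*Then, from any $\lfloor cn\rfloor$ independent Gaussian blocks, one can w.h.p. choose disjoint sets of $\lceil\rho_jm\rceil$ blocks, with weights $\gamma_j$, such that $V(B+\Sigma)\le V(B+\Lambda)+o(1)$.*

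**Proof** If $h\ge\bar g$, then $b\ge\Lambda$ by (11), and any fixed choice works by Lemma 2(b). Assume $h<\bar g$. Put

$$R=(B+\Lambda)^{-1},\qquad V_*=V(B+\Lambda),\qquad q=\|R\bar y\|^2,\qquad\theta=\sqrt{(\bar g-h)/q}.$$

*A tilted law.* Let $G$ have $n_0=\sum_j\lceil\rho_jm\rceil$ blocks. Draw $z$ from $\pi$ conditioned on $|m\|z[i]\|^2/a_j-1|\le d^{-1/4}$ for each block $i$ of level $j$. These conditions are independent under $\pi$, and each has probability $\exp(-\frac d2(I(a_j/\gamma_j)+o(1)))$. Given $z$, let $G$ have density

$$\varphi_B(\theta\bar y-Gz)/\varphi_{B+\|z\|^2}(\theta\bar y)$$

relative to the Gaussian law. Denote the resulting law of $G$ by $Q$, and its density by $f$.

Let $T$ contain $(\rho_j'+o(1))m$ positions of level $j$, where $0<\rho_j'\le\rho_j$. Put

$$\Lambda_T=\sum_j\rho_j'a_j,\qquad X_T=B+\Lambda-\Lambda_T+G_T\Gamma_TG_T^T.$$

By (12), the marginal density of $G_T$ is

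$$f_T=\mathbb E_z\frac{\varphi_{B+\|z_{T^c}\|^2}(\theta\bar y-G_Tz_T)}{\varphi_{B+\|z\|^2}(\theta\bar y)}.$$

At the cost of a factor $e^{o(M)}$, replace $\|z_{T^c}\|^2$ by its deterministic upper bound $\Lambda-\Lambda_T+o(1)$, and $\|z\|^2$ by $\Lambda$. Removing the conditioning on $z_T$ and using (12) again yields

$$\tfrac2M\log f_T\le\sum_j\rho_j'I(a_j/\gamma_j)+\Psi_\tau(\lambda+\Lambda)-\tfrac1M\log\det X_T+\theta^2(V_*-V(X_T))+o(1).\tag{14}$$

*The tilt preserves $V$.* We claim that $V(X_T)=V_*+o(1)$ under $Q$, with fixed deviations having probability at most $e^{-cM}$. Replacing $(B,\Lambda)$ by $(B+\Lambda-\Lambda_T,\Lambda_T)$ leaves $R$, $h$, $\bar g$ and $\theta$ unchanged. Hence the calculation is the same for every $T$, and we give it for the full set.

Given $z$, the vector $w=Gz$ is Gaussian. Its mean is $\Lambda\theta R\bar y+o(1)$, and its covariance is $(\Lambda-\Lambda^2R+o(1))/M$. On $z^\perp$, the matrix $G$ agrees with a Gaussian matrix $G'$ independent of $w$. With a multiplier $\nu$ for the constraint $u\perp z$, and with $r=\bar y-\sigma w$,

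$$V(B+G\Gamma G^T)=\min_\sigma\max_\nu\min_u\big\{(\sigma z+u)^T\Gamma^{-1}(\sigma z+u)+2\nu z^Tu+(r-G'u)^TB^{-1}(r-G'u)\big\}.$$

Put $R'=(B+b)^{-1}$, $\nu'=\nu-\sigma g'$ and $\delta=\Lambda-b>0$. By Lemma 2(b), the inner minimum is

$$r^TR'r-\sigma^2g'\Lambda-2\sigma\nu'\Lambda-\nu'^2z^T(\Gamma^{-1}+g')^{-1}z+o(1).$$

It is a quadratic polynomial in $(\sigma,\nu)$, so the approximation holds coefficientwise. The definition of $h$ gives

$$z^T(\Gamma^{-1}+g')^{-1}z\to\sum_j\frac{\rho_ja_j\gamma_j}{1+\gamma_jg'}=\frac{\delta}{g'-h}>0.$$

Also $R'-R=\delta RR'$, so $M^{-1}\operatorname{tr}RR'\to(g'-\bar g)/\delta$. With $e=\sigma\Lambda\theta$, concentration of $w$ gives

$$r^TR'r=\bar y^T(1-eR)R'(1-eR)\bar y+\sigma^2\big(\Lambda g'-\Lambda^2(g'-\bar g)/\delta\big)+o(1).$$

Maximizing over $\nu'$ therefore leaves

$$\bar y^T(1-eR)R'(1-eR)\bar y+e^2q/\delta .$$

This is uniformly strictly convex in $e$. Since $(1-\delta R)R'=R$, its derivative vanishes at $e=\delta$, where its value is $V_*$. The claim follows.

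*The second moment.* Under $Q$, the matrix $G_T$ is a rank-one perturbation of a Gaussian matrix. Interlacing of singular values and Lemma 2(a) therefore bound $M^{-1}\log\det X_T$ below by its Gaussian limit, up to $o(1)$. Thus the right side of (14) is at most the exponent of the step with masses $\rho_j'$, plus $o(1)$. By (10) and (13), that exponent is at most $L\sum_j\rho_j'$.

Fix $\varepsilon>0$. Choose a finite grid of proportions such that every set $T$ lies in a *grid set* $T'$, having proportions in the grid, with $|T'|\le|T|+\varepsilon m$. Let $\mathcal A$ be the event that $V(B+G\Gamma G^T)\le V_*+\varepsilon$ and

$$f_{T'}\le\exp\big(\tfrac M2(L|T'|/m+\varepsilon)\big)\quad\text{for all grid sets }T'.$$

Since $2^{n_0}=e^{o(M)}$, we have $Q(\mathcal A)\to1$.

Give each position its own pool of $n'\asymp n/K$ blocks, so that $\log n'=\frac d2(L+o(1))$. Let $Y$ be the average of $f1_{\mathcal A}$ over all choices of one block per pool. Then $\mathbb EY\to1$. The fraction of pairs of choices that agree exactly on $T$ is at most $(n')^{-|T|}$. By Jensen's inequality, each such pair contributes

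$$\mathbb E\big[\mathbb E(f1_{\mathcal A}\mid G_T)^2\big]\le\mathbb E\big[\mathbb E(f1_{\mathcal A}\mid G_{T'})^2\big]\le\exp\big(\tfrac M2(L|T'|/m+\varepsilon)\big).$$

Summing over $T$ gives $\mathbb P(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2\ge e^{-(1+L)\varepsilon M}$.

Finally, the minimum of $V(B+\Sigma)$ over all choices is Lipschitz in the blocks, with a constant independent of $\varepsilon$ and $M$. By concentration, it is at most $V_*+C\sqrt\varepsilon$ w.h.p. Since $\varepsilon$ is arbitrary, the lemma follows. ∎

### 3.4. From profiles to matrices

Fix $\mu$ with $\bar s<\alpha$, and levels $(t_j,\gamma_j)$. Put $\rho_j=t_j/\alpha$. A *selection* gives weights $s/(1-s)$ to the blocks of $S$ in the proportions $\mu$, up to rounding. It also gives weight $\gamma_j$ to $\lceil\rho_jm\rceil$ further blocks, the sets for different $j$ being disjoint.

Let $\Sigma_l$ be the weighted sum over $S$ and the first $l$ levels. Let $\tau_0$ be $1/\alpha$ times the law of $s/(1-s)$, and let $\tau_l=\tau_0+\sum_{j\le l}\rho_j\delta_{\gamma_j}$. There are $e^{O(M)}$ selections. By Lemmas 1(a) and 2(a), w.h.p. all the $\Sigma_l$ are uniformly $\tau_l$-regular. Also $\|\bar y\|\to1$ in probability.

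Put $\lambda_0=1-\bar s/\alpha$, so that $g_{\tau_0}(\lambda_0)=1$. Substitute $u=x/\sqrt K+u'$ in (4), and apply Lemma 2(b) with $r=0$ and $\zeta=\Gamma^{-1}x_S/\sqrt K$. This gives

$$V(\Sigma_0+\lambda_0)=\frac1K\sum_{i\in S}\frac{\|x[i]\|^2}{1+\gamma_i}+o(1)=1-\bar s+o(1),\tag{15}$$

w.h.p. for all the $e^{o(M)}$ assignments of weights on $S$.

At $(\tau_0,\lambda_0)$, the function $J$ in (10) equals $I(g)-\alpha^{-1}\int I(1-s+sg)\,d\mu$. Put $\lambda_l=\lambda_0-\sum_{j\le l}\rho_ja_j$, and suppose $\lambda_k\ge0$. Then (6), with $\alpha$ in place of $A$, is equivalent to

$$D_l:=\sum_{j\le l}\rho_jI(a_j/\gamma_j)+\Psi_{\tau_0}(\lambda_0)-\Psi_{\tau_l}(\lambda_l)\le L\sum_{j\le l}\rho_j\qquad(l\le k).\tag{16}$$

Moreover, $\lambda_k=1-A/\alpha$.

### 3.5. Failure below the threshold

Take an admissible profile with $E<1$. A competitor remains feasible when rows of $\Phi$ are deleted. Hence it suffices to prove failure at $\alpha=A+\varepsilon$ for small $\varepsilon>0$. At this ratio, (16) holds and $\lambda_k=\varepsilon/\alpha$.

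Among positive vectors $(a_j)$ that satisfy (16) and have the same $\sum_j\rho_ja_j$, choose one minimizing $\sum_j\rho_jI(a_j/\gamma_j)$. A minimizer exists because $I(\xi)\to\infty$ as $\xi\to0$. Put $h_j=1/a_j-1/\gamma_j$.

If (16) is strict at some $l<k$, then $h_l=h_{l+1}$. Otherwise a small transfer between $\rho_la_l$ and $\rho_{l+1}a_{l+1}$ would decrease the objective and all later $D_{l'}$, while preserving the other constraints.

Cut the levels into consecutive groups after each index at which (16) is an equality. In each group $h_j=h$ is constant. If the group starts after index $l_0$, then (10) and (16) give

$$\sum_{l_0<j\le l}\rho_j\Big[I\Big(\frac{1+\gamma_jg}{1+\gamma_jh}\Big)-L\Big]\le J(g)$$

for all $g>0$ and all $l$ in the group, with $J$ taken at $(\tau_{l_0},\lambda_{l_0})$. For fixed $g$, the ratio inside $I$ moves monotonically away from one as $\gamma_j$ increases. Thus the positive terms form an initial segment, and (13) holds.

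Apply Lemma 4 to the groups in turn, using disjoint sets of blocks outside $S$. With (15), this gives a selection such that $V(\Sigma_k+\lambda_k)\le1-\bar s+o(1)$ w.h.p. Let $z$ be $\sqrt K$ times the minimizer in (4). By (5),

$$\|z\|_{(2,p)}\le K(E^{1-p/2}+o(1)),\qquad\|y-\Phi z\|^2\le K\lambda_k.$$

Lemma 1(b) removes the residual at an additional cost of at most $CK\varepsilon^{p/2}$. For small $\varepsilon$, the resulting feasible vector has objective at most $(1-c)K<\|x\|_{(2,p)}$. ∎

### 3.6. Exact recovery above the threshold

Let $\alpha>\alpha^*\ge1$, and fix $\vartheta\in(0,1)$ with $\vartheta\alpha>\alpha^*$. Suppose that, with probability not tending to zero, some feasible $z\ne x$ has $\|z\|_{(2,p)}\le\|x\|_{(2,p)}$. We construct an admissible profile that contradicts (7).

*Step 1: the competitor has mass outside $S$.* Put $v=z-x$ and $\upsilon=\|z_{S^c}\|_{(2,p)}/K\le1+o(1)$. Lemma 1(c) shows that $\upsilon>0$ and $\|z\|^2\le CK$. Since $(1-t)_+^p\ge1-t$ for $t\ge0$,

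$$K\upsilon\le\sum_{i\in S}\big(\|x[i]\|^p-\|z[i]\|^p\big)\le\sum_{i\in S}\|x[i]\|^{p-1}\|v[i]\|\le CK\upsilon^{1/p}.$$

As $p<1$, it follows that $\upsilon\ge\upsilon_0$ for a constant $\upsilon_0>0$.

*Step 2: rounding.* Fix $\varepsilon>0$, small in terms of $\vartheta$ and $\upsilon_0$. Let $z'$ consist of the blocks of $z_{S^c}$ with norm below a small $\beta$. Lemma 1(a) gives $\|\Phi z'\|\le C\beta^{1-p}\sqrt K$. Replace $z'$ by the representation of $\Phi z'$ from Lemma 1(b).

The new vector $\tilde z$ is feasible, agrees with $z$ on $S$, and has at most $C_\beta K$ nonzero blocks. It satisfies $\|\tilde z\|^2\le CK$, and its objective exceeds that of $z$ by at most $CK\beta^{p(1-p)}$.

On $S\cup\operatorname{supp}\tilde z$, define $\gamma_i$ by rounding $\min\{\|\tilde z[i]\|^{2-p},U\}$ up to a positive multiple of $\eta$. Then

$$\sum_i\frac{\|\tilde z[i]\|^2}{\gamma_i}\le\|\tilde z\|_{(2,p)}+\frac{\|\tilde z\|^2}U,\qquad\gamma_i^\kappa\le\|\tilde z[i]\|^p+\eta^\kappa.$$

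Choose $\beta$ small, then $U$ large, and then $\eta$ small. By raising a small proportion of the weights and adding a few unused blocks, we may take the proportions of all weights from a fixed finite list. We obtain

$$\frac1K\sum_i\frac{\|\tilde z[i]\|^2}{\gamma_i}\le1+\varepsilon,\qquad\frac1K\sum_i\gamma_i^\kappa\le1+\varepsilon,\qquad\frac1K\sum_{i\in S}\gamma_i^\kappa\le1-\upsilon_0+\varepsilon.\tag{17}$$

Fix one member of the list that occurs with probability not tending to zero.

By Jensen's inequality and the last bound in (17), the limiting average of $1/\gamma_i$ over $S$ exceeds $1+2\varepsilon$. Hence there is $g_*>0$ for which the limiting average of $g_*/(1+\gamma_ig_*)$ over $S$ equals $1+2\varepsilon$. Multiply all weights by $g_*$, and order the levels by decreasing weight.

We are now in the setting of Section 3.4, with $1-\bar s=(1+2\varepsilon)/g_*$. By (4), (15) and (17), with probability not tending to zero some selection satisfies

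$$V(\Sigma_k+\lambda)<V(\Sigma_0+\lambda_0)\quad\text{for all }\lambda>0.$$

*Step 3: the barrier path.* Fix a small $\lambda_*$ with $0<\lambda_*<\min\{\lambda_0,\gamma_k\}$. For a selection and each $l$, record the least $\lambda\in[\lambda_*,\lambda_0]$ with $V(\Sigma_l+\lambda)\le V(\Sigma_0+\lambda_0)$. Equality holds unless this value is $\lambda_*$.

By compactness, there is a deterministic path $\lambda_0\ge\dots\ge\lambda_k=\lambda_*$ with the following property. Each of its neighbourhoods contains the path of some selection with probability not tending to zero.

Put $g_l=g_{\tau_l}(\lambda_l)$. Call step $l$ *fast* if $g_l>g_{l-1}$, that is, if $\lambda_{l-1}-\lambda_l$ exceeds the corresponding $b$. Let $c_l$ be the exponent of step $l$ if it is fast, and put $c_l=0$ otherwise. For small $\eta'>0$, a selection whose path is within $\eta'$ of ours satisfies

$$V(\Sigma_l+\lambda_l+\eta')\le V(\Sigma_{l-1}+\lambda_{l-1}-\eta')$$

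at every fast step.

Fix the weights on $S$ and the blocks of the first $l$ levels. Apply Lemma 3 at each fast step, conditionally on the preceding blocks and on the event that their sum is regular. The probability of all these inequalities, together with the regularity and norm bounds, is at most $\exp(-\frac M2(\sum_{j\le l}c_j-\epsilon'))$. Here $\epsilon'\to0$ as $M\to\infty$ and then $\eta'\to0$. A union bound using (2) therefore forces

$$\sum_{j\le l}c_j\le L\sum_{j\le l}\rho_j\qquad(l\le k).\tag{18}$$

*Step 4: an admissible profile.* Put $\hat g_l=\max_{j\le l}g_j$. Let $\hat\lambda_l$ be the right side of (3) for $\tau_l$ and $\hat g_l$, so that $\hat\lambda_l\le\lambda_l$. Stop at the first $l$ with $\hat\lambda_l\le\lambda_*$. If the inequality is strict, then $\hat g_l=\hat g_{l-1}$, and we reduce $\rho_l$ until $\hat\lambda_l=\lambda_*$.

A step of the new path with $\hat g_j=\hat g_{j-1}$ has exponent zero. Any other step is fast, ends at $\lambda_j$, and starts no higher than $\lambda_{j-1}$. By the monotonicity noted after (11), its exponent is at most $c_j$. Hence (18) implies (16) for the new path.

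Let $\hat g$ be the last of the $\hat g_l$ used. Append a level with

$$\rho=2,\qquad a=\lambda_*/2,\qquad\gamma=\frac a{1-a\hat g}\le\lambda_*.$$

This level preserves the order of the weights, has exponent zero, and brings the barrier to zero. We have obtained an admissible profile of rate $\alpha$.

Finally, multiply every $t_j$ by $\vartheta$. A convex combination of (6) and (8) shows that the profile remains admissible. Its rate is $\vartheta\alpha+(1-\vartheta)\bar s>\alpha^*$. By (17), its cost is at most

$$(1+2\varepsilon)^\kappa\big(1+\varepsilon-(1-\vartheta)\upsilon_0\big)+2\alpha\lambda_*^\kappa .$$

This is less than one for small $\varepsilon$ and $\lambda_*$, which contradicts (7). Theorem 1 is proved. ∎

## 4. Evaluation of the threshold

Let $\chi\ge1$ solve $I(\chi)=L$, and put

$$\omega=\kappa^\kappa(1-\kappa)^{1-\kappa}<1,\qquad\psi(w)=\omega\,\frac{1-(1-w)^\kappa}{w^\kappa}.$$

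### 4.1. Long blocks and comparison with the convex model

**Theorem 2** *For $0<p<1$,*

$$\alpha^*(p,0)=\max_{0<w\le\kappa}\{1-w+\psi(w)\},\qquad e^{-2}\kappa^{2+1/\kappa}\le\alpha^*(p,0)-1\le\kappa^{2+1/\kappa}.\tag{19}$$

*For every finite $L$,*

$$\alpha^*(p,0)\le\alpha^*(p,L)\le\max\Big\{\omega\chi,\ \max_{0<w\le\kappa}\{1-w+\chi\psi(w)\}\Big\}\le1+\omega\chi.\tag{20}$$

*In particular, $\alpha^*(p,L)$ is strictly below the convex threshold $1+\chi$.*

**Proof** Put $F(s)=(s/(1-s))^\kappa$. Then $s\le\omega F(s)$, with equality at $s=1-\kappa$, and $F$ is convex on $[1-\kappa,1)$. Thus its convex envelope $\hat F$ equals $s/\omega$ up to $1-\kappa$, and equals $F$ afterwards.

Take an admissible profile with $E<1$, and put $s_j=\gamma_j/(1+\gamma_j)$. At $g=1$, condition (6) reads $\sum_{j\le l}t_jI(a_j/s_j)\le L\sum_{j\le l}t_j$. Jensen's inequality gives $\sum_{j\le l}t_j(a_j/s_j-\chi)\le0$. Since $s_j$ is nonincreasing, summation by parts yields

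$$\sum_jt_ja_j\le\chi\sum_jt_js_j\le\chi\omega\sum_jt_j\gamma_j^\kappa.$$

With $w=1-\bar s$, the condition $E<1$ now gives

$$A\le1-w+\chi\omega\big(w^{-\kappa}-\hat F(1-w)\big).\tag{21}$$

For $w\le\kappa$, the right side is $1-w+\chi\psi(w)$. On $[\kappa,1]$ it is convex, with value $\omega\chi$ at $w=1$. Since $\psi\le\omega$, this proves the upper bounds in (20).

Conversely, take $\mu=\delta_{1-w}$ and one level with $a=1-\kappa$ and $\gamma=(1-\kappa)/\kappa$. By (8), this profile is admissible for every $t$ and $L$. Its cost is below one when $\omega t\gamma^\kappa<\psi(w)$, and its rate is $1-w+\omega t\gamma^\kappa$. This proves the formula in (19) and the lower bound in (20).

For $w\le\kappa$, we have $\omega\kappa w^{1-\kappa}\le\psi(w)\le\kappa^{1+\kappa}w^{1-\kappa}$. The maximum of $Cw^{1-\kappa}-w$ is $\kappa(1-\kappa)^{1/\kappa-1}C^{1/\kappa}$, and for both constants it is attained below $\kappa$. The estimates in (19) follow from $e^{-1}\le(1-\kappa)^{1/\kappa-1}\le1$. ∎

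Table 1 lists rounded values of (19). They are asymptotic constants for fixed $p$, not simulation results.

**Table 1.** Relative excess over $Kd$ measurements when $L=0$.

| $p$ | 0.3 | 0.5 | 0.7 | 0.9 | 1 (convex) |
|---|---|---|---|---|---|
| Excess | $2.7\times10^{-7}$ | $8.1\times10^{-4}$ | $0.025$ | $0.25$ | $1$ |

### 4.2. Blocks of logarithmic length

**Theorem 3** *For each $p\in(0,1)$ there is $L_p>0$ such that, for $L\le L_p$, the supremum (7) is unchanged when $\mu$ is restricted to point masses and $k=1$. Moreover, $\alpha^*(p,L)-\alpha^*(p,0)$ has exact order $\sqrt L$ as $L\to0$.*

**Proof** The case $L=0$ was treated above. Let $L>0$ be small. It suffices to consider admissible profiles with $E<1$ and $A\ge1+c$, where $c=(\alpha^*(p,0)-1)/2$.

At $\chi=1$, the right side of (21) is at most $(1-\kappa)^{1-\kappa}<1$ on $[\kappa,1]$. Hence, for small $L$, our profile has $\bar s>1-\kappa$. By Jensen's inequality, replacing $\mu$ by $\delta_{\bar s}$ preserves admissibility and does not increase the cost. Write $s=\bar s$, and in this proof put

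$$\Lambda=A-s\in[c,C],\qquad J(g)=AI(g)-I(1-s+sg)\ge\Lambda I(g).$$

*A profile with one level.* For $\chi\le\xi\le1+2\sqrt{L/\kappa}$, define $\sigma$, $g$ and $t$ by

$$\sigma=1-\kappa\frac{L+\log\xi}{\xi-1},\qquad\frac{g\Lambda}\xi+\frac{sg}{1-s+sg}=A,\qquad t=\frac{g\Lambda}{\sigma\xi}.\tag{22}$$

The middle equation has a unique solution, which lies in $(1,\xi]$. Since $\chi\ge1+\sqrt{2L}$, we have $\sigma=1-\kappa+O(\sqrt L)$. Taylor expansion gives, uniformly,

$$g-1\sim\frac{\Lambda(\xi-1)}{A-s^2},\qquad J(g)\sim\frac{\Lambda^2(\xi-1)^2}{2(A-s^2)},\qquad t\sim\frac\Lambda{1-\kappa}.$$

At the left endpoint, $t(I(\xi)-L)=0<J(g)$. At the right endpoint, the opposite inequality holds, because $(1-\kappa/2)/(1-\kappa)>1\ge\Lambda/(A-s^2)$. Choose $\xi$ between them with $t(I(\xi)-L)=J(g)$.

Put $a=\Lambda/t$ and $\gamma=\sigma/((1-\sigma)g)$. Then $ag+a/\gamma=\xi$. The middle equation of (22) says that $g$ is the critical point, and hence the maximizer, in (10) for the step ending at zero. Thus $(\delta_s;t,a,\gamma)$ is admissible and has rate $A$.

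*Its cost is minimal.* Put $\beta=(1-1/\xi)/\sigma=O(\sqrt L)$, and define

$$\Pi(r)=\begin{cases}\chi r,&0\le r\le1-1/\chi,\\ L-\log(1-r),&1-1/\chi<r<1.\end{cases}$$

For the original levels, put

$$\sigma_j=\frac{\gamma_jg}{1+\gamma_jg},\qquad\xi_j=\frac{a_jg}{\sigma_j},\qquad\nu_j=\min\Big\{1,\frac{\beta\sigma_j}{1-1/\chi}\Big\}.$$

Maximizing over $\xi_j$ shows that $\beta\sigma_j\xi_j-\nu_j(I(\xi_j)-L)\le\Pi(\beta\sigma_j)$. The $\nu_j$ are nonincreasing and at most one. So (6) and summation by parts give

$$\beta g\Lambda-J(g)\le\sum_jt_j\Pi(\beta\sigma_j)\le g^\kappa\sup_{0<r<1}\frac{\Pi(\beta r)}{F(r)}\ \sum_jt_j\gamma_j^\kappa.\tag{23}$$

The logarithm of $\Pi(\beta r)/F(r)$ is

$$\log\big(\Pi(\beta r)/r\big)+(1-\kappa)\log r+\kappa\log(1-r).$$

The first term is continuously differentiable, with piecewise second derivative at most $C\beta^2/\sqrt L=O(\sqrt L)$. The remaining terms have second derivative at most $-1$. Hence the sum is concave. By the first equation of (22), it is stationary at $r=\sigma$.

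The profile with one level therefore attains equality in (23), and $t\gamma^\kappa\le\sum_jt_j\gamma_j^\kappa$. This proves the first assertion.

For the second, (20) gives the upper bound $O(\sqrt L)$. Our construction works for any $s\in(0,1)$ and $\Lambda\in[c,C]$. Since $g\le\xi$, it gives

$$t\gamma^\kappa=\frac{\Lambda g^{1-\kappa}}{\xi\,\sigma^{1-\kappa}(1-\sigma)^\kappa}\le\frac\Lambda\omega\big(1-\kappa\sqrt{2L}+O(L)\big).$$

Take a maximizer $w$ in (19), and set $s=1-w$ and $\Lambda=\psi(w)(1+\kappa\sqrt L)$. For small $L$ the cost is below one, and the rate is $\alpha^*(p,0)+\kappa\psi(w)\sqrt L$. ∎

**Remark 1** Theorem 1 concerns the global minimizer of (1) and one fixed signal. It does not assert uniform recovery, or that the re-weighted algorithm of [1] reaches the threshold.

## 5. Conclusion

In this article, we determined the noise-free Gaussian threshold of the mixed $\ell_2/\ell_p$-norm optimization under (A1)–(A3), that is, for blocks of at least logarithmic length and asymptotically equal norms. The threshold is strictly smaller than the convex one for every $p<1$. When $d\gg\log(n/K)$, the relative excess over $Kd$ is positive, but it decays faster than exponentially in $1/p$. For small positive $L$, locating the blocks adds a term of order $\sqrt L$. Extending the formula to unequal block norms and to uniform recovery is left open.
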